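# Tight conditional bounds on quasi-polynomial approximation for bi-criteria scheduling with product assignment costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs are to be scheduled on $m$ identical machines, and placing job $j$ on machine $i$ costs $a_i\times c_j$, where $1=a_1\le\dots\le a_m$. Among the schedules with minimum total completion time, we seek one that minimizes the largest cost borne by a machine. Let $\rho(x)=\log^2x/\log\log x$. Assuming that NP has no subexponential-time algorithms, we show that no deterministic polynomial-time or quasi-polynomial-time algorithm has ratio $o(\rho(m))$, or ratio $o(\rho(\log a_m))$, when the costs are encoded in binary. Both bounds are tight for quasi-polynomial time: we give a deterministic algorithm with ratio $O(\rho(\min\{m,\log a_m\}))$. It also achieves $O(\rho(m))$ for arbitrary non-negative assignment costs. In this sense, product costs are as hard to approximate as arbitrary costs.

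*Keywords:* Bi-criteria scheduling; Maximum machine cost; Total completion time; Hardness of approximation; Min–max optimization

## 1. Introduction

On identical parallel machines, many different schedules minimize the total completion time. A service provider can use this freedom to spread its costs evenly over the machines at no loss to its customers as a group. We ask how well this can be done when each machine charges its own rate for the same work.

Leung, Lee, and Pinedo (2012) showed that the *total* assignment cost can be minimized over these schedules in polynomial time. Lee, Leung, Jia, Li, Pinedo, and Lin (2014) turned to the *maximum* machine cost. They obtained the ratio $2-1/m$ for the costs $c_j$ and $a_i+c_j$. For product costs $a_i\times c_j$, they obtained a ratio below 2 when only one machine is more expensive than the others. Their heuristic for general product costs has ratio $\Omega(a_m)$, and they did not find one with a bounded ratio.

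Li (2026a) has since given an approximation scheme for additive costs. Li (2026b) improved the makespan results of Lee et al. to a factor $1+\varepsilon$, for both additive and product costs. Neither paper settles the maximum machine cost with product costs. When all processing times differ, that objective amounts to makespan minimization with bag constraints. Das and Wiese (2017) proved a conditional lower bound of $(\log n)^{1/4-\varepsilon}$ for this problem, but on unrelated machines, which corresponds to arbitrary costs. We know of no earlier superconstant lower bound for product costs.

A second line of research concerns min–max network problems with $K$ cost scenarios. Kasperski and Zieliński (2009) proved conditional lower bounds of $\log^{1-\varepsilon}K$ for paths, cuts and assignments. For paths, Li, Xu, and Zhang (2024) achieved the ratio $O(\log n\log K)$ in quasi-polynomial time. Carlson, Makarychev, and Mosenzon (2026) proved a lower bound of order $\log^2n/(\log\log n)^4$ under the assumption that we use. For assignments, Bamas, Li, and Rohwedder (2025) achieved the ratio $O(n^\varepsilon\varepsilon^{-2}\log^3(nK))$ in time $n^{O(1/\varepsilon)}\mathrm{poly}(K)$.

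In this paper we show that the best ratio of a deterministic quasi-polynomial algorithm for product costs is
$$\Theta\!\left(\frac{\log^2m}{\log\log m}\right)\ \text{in terms of } m,\qquad \Theta\!\left(\frac{(\log\log a_m)^2}{\log\log\log a_m}\right)\ \text{in terms of } a_m,$$
unless NP has subexponential-time algorithms. Product costs look simple, since all jobs agree on the order of the machines. Our main construction shows that ties in the processing times nevertheless let them simulate min–max cuts in a planar network. To reach the exact threshold, we also sharpen the lower bound of Carlson et al. and give an assignment algorithm whose ratio does not depend on $n$.

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 gives the matching upper bounds. Section 5 compares the results with earlier ones and lists open questions.

## 2. Problem description

There are $n$ jobs and $m$ identical machines, and preemption is not allowed. Job $j$ has processing time $p_j>0$ and incurs a non-negative integer cost $c_{ij}$ on machine $i$. The cost of a machine is the sum of the costs of its jobs, and $MMC$ is the largest machine cost.

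Following Lee et al. (2014), LEX$(\sum C_j,MMC)$ is the problem of minimizing $MMC$ over the schedules of minimum total completion time. We call these *SPT schedules* and write $MMC^*$ for the optimum. A $(1,\beta)$-approximation returns an SPT schedule with $MMC\le\beta\cdot MMC^*$. In the product case, $c_{ij}=a_i\times c_j$ for integers $1=a_1\le\dots\le a_m$ and $c_j\ge0$.

Let $|I|$ be the length of the binary encoding of an instance. Quasi-polynomial time means $2^{(\log|I|)^{O(1)}}$. Our lower bounds assume that NP is not contained in
$$\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta}).$$
This follows from the Exponential Time Hypothesis. Logarithms are to base 2. We put $\rho(x)=\log^2x/\log\log x$ for $x\ge16$, and $\rho(x)=8$ for smaller $x$.

Each machine is assumed to run its jobs shortest first, without idle time. We use the following characterization, stated in this form by Li (2026a, Theorem 2).

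**Lemma 1.** *A schedule is an SPT schedule if and only if, for every $v>0$, the numbers of jobs with $p_j\ge v$ on any two machines differ by at most one.*

**Proof.** Let $n_i(v)$ be this number on machine $i$. Then
$$\sum C_j=\int_0^\infty\sum_i \frac{n_i(v)(n_i(v)+1)}2\,dv.$$
The integrand is smallest exactly when the $n_i(v)$ differ by at most one. Dealing out the jobs cyclically, longest first, achieves this for all $v$ at once. □

## 3. Lower bounds for the special case $c_{ij}=a_i\times c_j$

We first simulate a cut problem on a grid by a scheduling instance. We then draw AND/OR formulas on the grid. Finally, we construct formulas whose value is hard to approximate.

### 3.1. From grid networks to schedules

A *grid network* has vertices $(q,r)$ in columns $q=0,\dots,Q$ and rows $r=1,\dots,R$, where $Q\ge2$. It may contain two kinds of arcs.

- A *horizontal* arc goes from $(q-1,r)$ to $(q,r)$.
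- A *vertical* arc joins $(q,r-1)$ and $(q,r)$, where $0<q<Q$. At most one of the two directions is present.

Some horizontal arcs are *gates*, and all other arcs are *plain*. A *cut* is a set of gates that meets every directed path from column $0$ to column $Q$. Its *load* is the largest number of its gates in one row. We consider only networks $\mathcal N$ that have a cut, and $\mathrm{val}(\mathcal N)$ denotes the minimum load of a cut.

In the reduction, a column corresponds to a processing time and a row to a boundary between two consecutive machines. An SPT schedule gives each vertex a number, namely the surplus of long jobs on the cheaper side of the boundary. This number must fall from 1 in the first column to 0 in the last. It cannot fall along a vertical arc, and it can fall along a horizontal arc only at a price.

**Lemma 2.** *Given a grid network $\mathcal N$, one can construct in time polynomial in $QR$ an instance with product costs and an integer $U>0$ such that*
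$$\mathrm{val}(\mathcal N)\,U\le MMC^*\le\left(\mathrm{val}(\mathcal N)+\tfrac12\right)U .$$
*The instance has $m=2R+2$, $n=2Qm$ and $m-1\le\log a_m=O(m\log(QR))$.*

**Proof.** *Construction.* For $0<q<Q$ and $1\le r\le R+1$, let
$$\sigma_q(r)=\begin{cases}0&\text{if there is an arc }(q,r-1)\to(q,r),\\ 2&\text{if there is an arc }(q,r)\to(q,r-1),\\ 1&\text{otherwise.}\end{cases}$$
Let $\sigma_Q(r)=0$ for all $r$. For $1\le q\le Q$ and $0\le r\le R+1$, define
$$G_q(r)=4qr+\sum_{s=1}^r\sigma_q(s).$$
Let $G_0(0)=G_0(R+1)=0$, and let $G_0(r)=-1$ for $1\le r\le R$. Put $D_q(r)=G_q(r)-G_{q-1}(r)$. Then $D_q(0)=0$, and $D_q(r)$ is strictly increasing in $r$.

For $q=1,\dots,Q$, *class* $q$ consists of $D_q(R+1)$ jobs with processing time $Q+1-q$, listed in a fixed order. The total number of jobs is $G_Q(R+1)=2Qm$.

Let $A$ be one more than the number of horizontal arcs, and set
$$B=6A^2,\qquad a_i=B^{i-1},\qquad U=B^{2R}.$$
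Give a horizontal arc $e$ the weight $w_e=1$ if it is a gate, and $w_e=A$ otherwise. The arc $e$ from $(q-1,r)$ to $(q,r)$ puts a *charge* $w_eB^{2(R-r)}$ on each of the first $D_q(r)$ jobs of class $q$. The parameter $c_j$ is the sum of the charges on job $j$. On machine $i$, one charge of $e$ costs
$$w_e\,U\,B^{\,i-(2r+1)}.\tag{1}$$

Let $n_{iq}$ be the number of jobs of classes $1,\dots,q$ on machine $i$, with $n_{i0}=0$. These classes contain $2qm+\sum_s\sigma_q(s)$ jobs, and $0\le\sum_s\sigma_q(s)\le m$. By Lemma 1, a schedule is an SPT schedule exactly when
$$n_{iq}\in\{2q,\,2q+1\}\quad\text{for all } i \text{ and all } q\ge1.\tag{2}$$
Define
$$y_q(r)=\sum_{i=1}^{2r}n_{iq}-G_q(r).\tag{3}$$
The number of jobs of class $q$ on machines $1,\dots,2r$ is then
$$D_q(r)+y_q(r)-y_{q-1}(r).\tag{4}$$

*Lower bound.* Take any SPT schedule. For $1\le r\le R$ we have $y_0(r)=1$. We also have $y_Q(r)=0$, since every machine receives $2Q$ jobs. For $0<q<Q$,
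$$y_q(r)-y_q(r-1)=(n_{2r-1,q}+n_{2r,q}-4q)-\sigma_q(r).$$
By (2), the term in parentheses lies in $[0,2]$. The definition of $\sigma$ therefore shows that $y$ never decreases along a vertical arc.

Let $X$ be the set of horizontal arcs along which $y$ decreases. It meets every path from column $0$ to column $Q$. If $e\in X$ lies in row $r$, then by (4) some job charged by $e$ is on a machine $i\ge2r+1$. There are two cases.

*Case 1: for some $e\in X$, the arc $e$ is plain or $i>2r+1$.* By (1), $MMC\ge AU>\mathrm{val}(\mathcal N)\,U$.

*Case 2: otherwise.* Then $X$ is a cut, and each of its gates in row $r$ contributes at least $U$ to the cost of machine $2r+1$. Hence $MMC\ge\mathrm{val}(\mathcal N)\,U$.

*Upper bound.* Let $X$ be an optimal cut. Set $y_q(r)=1$ if $(q,r)$ can be reached from column $0$ without using $X$, and $y_q(r)=0$ otherwise. Set $y_q(0)=y_q(R+1)=0$. This function decreases only along arcs of $X$ and vanishes on column $Q$. Hence, for $q\ge1$ and $1\le r\le R+1$,
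$$\sigma_q(r)+y_q(r)-y_q(r-1)\in\{0,1,2\}.$$
Choose $n_{2r-1,q},n_{2r,q}\in\{2q,2q+1\}$ whose sum exceeds $4q$ by this amount. Then (2) and (3) hold, and $n_{iq}-n_{i,q-1}\in\{1,2,3\}$.

Assign the jobs of class $q$, in their listed order, to machines $1,2,\dots,m$, giving $n_{iq}-n_{i,q-1}$ jobs to machine $i$. By (4) with $r=R+1$, this uses exactly the whole class. The result is an SPT schedule.

Consider a horizontal arc $e$ in row $r$. If $y$ does not decrease along $e$, then by (4) all jobs charged by $e$ are on machines $1,\dots,2r$. Otherwise $e\in X$, and exactly one of these jobs lies beyond machine $2r$. That job is on machine $2r+1$, because every machine receives a job of every class. Such charges cost at most $\mathrm{val}(\mathcal N)\,U$ on any machine.

By (1), every other charge costs at most $AU/B$. A machine carries at most three charges of each arc, so these charges add at most $3A^2U/B=U/2$ to its cost. □

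### 3.2. From formulas to grid networks

A *formula* of dimension $K$ is a rooted tree whose inner nodes are labelled AND or OR and whose leaves carry vectors in $\{0,1\}^K$. A *selection* is the set of leaves reached from the root by following all children of each AND node and one child of each OR node. Its *load* is the sum of the vectors of these leaves.

The value $\mathrm{val}(F)$ is the smallest maximum coordinate of the load of a selection. The *size* of $F$ is its number of leaves, and its *width* is the largest cardinality of a selection.

The next lemma bounds the number of rows in terms of the width rather than the size. This matters because our formulas will have far more leaves than we can afford machines.

**Lemma 3.** *Given a formula $F$ of dimension $K$, size $N$ and width $W$, one can construct in time polynomial in $NK$ a grid network with $5KW$ rows and value $\mathrm{val}(F)$.*

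**Proof.** Replace each nonzero leaf by the AND of the unit vectors that sum to it, and make all inner nodes binary. The value is unchanged, and the new width $\omega$ is at most $KW$.

*Step 1: drawing the formula.* We draw each subformula in a box whose number of rows equals the width of the subformula. The box has a source at its lower left corner and a sink at its lower right corner.

- The $k$th unit vector is a single gate, said to have *colour* $k$. A zero leaf is a source and a sink with no arc between them.
- For $F_1$ OR $F_2$, put the two boxes side by side. Join the first sink to the second source by a plain arc.
- For $F_1$ AND $F_2$, let $\omega_1$ be the width of $F_1$. Put the second box above and entirely to the right of the first, starting in row $\omega_1+1$. Add a first column with an upward path from row $1$ to row $\omega_1+1$, and a last column with a downward path between the same rows. Connect the first column to both sources, and both sinks to the last column, by plain paths along rows $1$ and $\omega_1+1$.

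Thus OR is a series connection and AND is a parallel connection. By induction, a set of gates separates the source from the sink exactly when it contains all gates of some selection. Also, at most one gate lies between any two consecutive columns.

Add one plain horizontal arc before the final source and one after the final sink. The outer columns now contain no vertical arcs.

*Step 2: moving each colour to its own row.* Move row $r$ to row $2r$, subdividing the vertical arcs. Consider a gate of colour $k$ in row $2r$, and put $s=2\omega+k-2r\ge1$. Insert $2s+1$ new columns between its two columns. Replace *every* horizontal arc between those two columns by a path with the steps
$$(\text{right, up})^s,\quad\text{right},\quad(\text{right, down})^s,\quad\text{right}.$$
The middle step of the path that replaces the gate is the new gate. All other new arcs are plain.

These paths are vertical translates of one another by even amounts, and each occupies at most two consecutive rows of any column. They are therefore vertex-disjoint, so the operation only subdivides arcs. The gate now lies in row $2\omega+k$.

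After doing this for all gates, two gates share a row exactly when they share a colour. The network therefore has value $\mathrm{val}(F)$. It uses at most $4\omega+K\le5KW$ rows, and we add empty rows as needed. □

### 3.3. Formulas with a large gap

We use the tensor construction of Carlson et al. (2026). In their analysis, each round raises a load $y$ by $\Omega(\sqrt y)$. The following lemma improves the gain to $\Omega(\sqrt{ty})$ for $y\ge t$, at the price of a factor $2^t$ in the dimension. It also keeps the dimension polynomial in the *length* of the labels rather than in their number. The proof combines standard hashing with the fourth moment method (Berger, 1997).

**Lemma 4.** *Let $L$ and $Y$ be positive integers, and let $t\le Y$ be a power of two. There is an explicit list $\mathcal F$ of at most $2^t(4Y^2L)^7$ functions $f:\{0,1\}^L\to\{-1,1\}$ with the following property. For every $d:\{0,1\}^L\to\mathbb Z$ with $D=\|d\|_1\le2Y$, some $f\in\mathcal F$ satisfies*
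$$\sum_xd(x)f(x)\ge\frac{D}{\sqrt{3(1+D/t)}}.$$

**Proof.** Let $\mathbb F$ be the field whose order is the power of two in $(2Y^2L,\,4Y^2L]$, with its elements written as bit strings. A member of $\mathcal F$ is specified by an element $s\in\mathbb F$, polynomials $g_1,g_3$ over $\mathbb F$ of degrees at most 1 and 3, and signs $\tau\in\{-1,1\}^t$.

Put $\phi(x)=\sum_i x_is^{i-1}$. The first $\log t$ bits of $g_1(\phi(x))$ name a *bucket* $b(x)$. The first bit of $g_3(\phi(x))$ names a sign $\chi(x)$. Define $f(x)=\tau_{b(x)}\chi(x)$. The list has $2^t|\mathbb F|^7$ members.

The support of $d$ contains fewer than $2Y^2$ pairs, and each pair collides under $\phi$ for fewer than $L$ values of $s$. Fix an $s$ with no collision, and choose $g_1,g_3$ independently and uniformly. On the support of $d$, the buckets are then uniform and pairwise independent, and the signs are uniform and four-wise independent.

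Let $d_b$ be the restriction of $d$ to bucket $b$, let $z_b$ be the size of its support, and let $S_b=\sum_xd_b(x)\chi(x)$. For fixed $g_1$,
$$\mathbb E S_b^2=\|d_b\|_2^2,\qquad \mathbb ES_b^4\le3\|d_b\|_2^4 .$$
Hölder's inequality gives $\mathbb ES_b^2\le(\mathbb E|S_b|)^{2/3}(\mathbb ES_b^4)^{1/3}$. Hence, when $z_b>0$,
$$\mathbb E|S_b|\ge\frac{\|d_b\|_2}{\sqrt3}\ge\frac{\|d_b\|_1}{\sqrt{3z_b}}.$$

Now average over $g_1$. For $x$ in the support of $d$ we have $\mathbb Ez_{b(x)}\le1+D/t$. By Jensen's inequality,
$$\mathbb E\sum_b|S_b|\ge\sum_{x:\,d(x)\ne0}|d(x)|\;\mathbb E\frac1{\sqrt{3z_{b(x)}}}\ge\frac{D}{\sqrt{3(1+D/t)}}.$$
Choose $g_1,g_3$ that attain at least this average, and let $\tau_b$ be the sign of $S_b$. □

A *label cover instance* consists of a bipartite graph, a nonempty set $\Sigma_v\subseteq\{0,1\}^L$ of labels for each vertex $v$, and a map $\pi_e:\Sigma_u\to\{0,1\}^L$ for each edge $e=(u,v)$, where $u$ is the left endpoint. A labelling $x$ satisfies $e$ if $\pi_e(x_u)=x_v$. Let $S$ be the number of vertices plus the number of edges. The instance is *satisfiable* if some labelling satisfies all edges. It is *$\varepsilon$-sound* if no labelling satisfies more than an $\varepsilon$ fraction of them.

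**Lemma 5.** *Let $h\ge2$ be an integer, and let $t\le h$ be a power of two. From a label cover instance one can construct, in time $2^{O(h(t+L+\log(Sh)))}$, a formula $F$ of dimension $K\ge2^h$ and width $W$ such that:*

1. *$\log(KW)=O(h(t+\log(ShL)))$;*
2. *if the instance is satisfiable, then $\mathrm{val}(F)\le1$;*
3. *if the instance is $h^{-7}$-sound, then $\mathrm{val}(F)\ge th^2$.*

**Proof.** Take $\mathcal F$ from Lemma 4 with $Y=h^3$. Let $\Gamma$ be the AND, over all vertices $v$, of the OR of the leaves $(v,\alpha)$ with $\alpha\in\Sigma_v$. Its selections are the labellings.

The coordinates of $\Gamma$ are the pairs $(e,f)$, where $e=(u,v)$ is an edge and $f\in\mathcal F$. In this coordinate, the leaf $(u,\alpha)$ has a 1 if $f(\pi_e(\alpha))=1$, and the leaf $(v,\alpha)$ has a 1 if $f(\alpha)=-1$. All other entries are 0. The load of a labelling $x$ in this coordinate is therefore
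$$1+\tfrac12\big(f(\pi_e(x_u))-f(x_v)\big).\tag{5}$$

Let $F_0$ be a single leaf with the vector $(1)$. Obtain $F_{j+1}$ from $F_j$ by replacing each leaf, with vector $z$ say, by a copy of $\Gamma$ in which every vector $z'$ becomes $z\otimes z'$. Put $F=F_\ell$ with $\ell=t+9(h-1)$, so that $h\le\ell\le10h$.

The dimension of $F$ lies between $2^\ell$ and $(S|\mathcal F|)^\ell$. Its width is at most $S^\ell$, and its size is at most $(S2^L)^\ell$. This gives part 1 and the time bound. For part 2, use a satisfying labelling in every copy of $\Gamma$. By (5), every coordinate then has load 1.

For part 3, we claim that every integer $y$ with $1\le y\le\min\{\mathrm{val}(F_j),h^3\}$ satisfies
$$\mathrm{val}(F_{j+1})\ge y+\frac{y}{\sqrt{3+6y/t}}.\tag{6}$$
A selection of $F_{j+1}$ consists of a selection of $F_j$ and a labelling for each selected leaf. Some coordinate $k$ of $F_j$ equals 1 in at least $y$ selected leaves. Let $x^1,\dots,x^y$ be the labellings of $y$ such leaves.

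For each pair $(i,i')$, the labelling that follows $x^i$ on the left and $x^{i'}$ on the right satisfies at most an $h^{-7}$ fraction of the edges. Since $y^2h^{-7}<1$, some edge $e=(u,v)$ has $\pi_e(x^i_u)\ne x^{i'}_v$ for all $i,i'$. Thus the function
$$d(\alpha)=|\{i:\pi_e(x^i_u)=\alpha\}|-|\{i:x^i_v=\alpha\}|$$
has $\|d\|_1=2y$. By (5), the load in coordinate $(k,(e,f))$ is at least $y+\frac12\sum_\alpha d(\alpha)f(\alpha)$. Lemma 4 now gives (6).

Values are integers, so (6) implies $\mathrm{val}(F_t)\ge t$. For $y\ge t$, the gain in (6) is at least $\sqrt{ty}/3$. We show by induction that
$$\mathrm{val}(F_{t+i})\ge t(1+i/9)^2\qquad\text{for }0\le i\le9(h-1).$$
For the inductive step, apply (6) with $y=\lceil t(1+i/9)^2\rceil\le th^2\le h^3$. This gives
$$\mathrm{val}(F_{t+i+1})\ge t\Big(1+\frac i9\Big)^2+\frac t3\Big(1+\frac i9\Big)\ge t\Big(1+\frac{i+1}9\Big)^2 .$$
Taking $i=9(h-1)$ yields $\mathrm{val}(F)\ge th^2$. □

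We need two known reductions from a 3SAT instance of length $\nu$ to label cover. Both are deterministic and run in time polynomial in $\nu$, $S$ and $2^L$. Both map satisfiable inputs to satisfiable instances, and unsatisfiable inputs to $\varepsilon$-sound instances.

- **(R1)** For an absolute constant $c$ and any $\nu^{-1/c}\le\varepsilon\le1/2$, one can achieve $S\le\nu^c$ and $L\le\varepsilon^{-c}$ (Moshkovitz & Raz, 2010, main theorem).
- **(R2)** For any $0<\varepsilon\le1/2$, one can achieve $S=\nu^{O(\log(1/\varepsilon))}$ and $L=O(\log(1/\varepsilon))$ (the PCP theorem with parallel repetition; Raz, 1998).

The alphabet in (R1) may be exponentially large, so no conjecture about small alphabets is involved.

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no deterministic quasi-polynomial algorithm is a $(1,\beta)$-approximation for LEX$(\sum C_j,MMC)$ with $c_{ij}=a_i\times c_j$, for any of the following:*

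- *(a) $\beta=o(\rho(m))$;*
- *(b) $\beta=o(\rho(\log a_m))$;*
- *(c) $\beta=o\big((\log n/\log\log n)^2\big)$.*

**Proof.** Suppose that such an algorithm exists. Fix a small $\delta>0$. Given a 3SAT instance of sufficiently large length $\nu$, put $h=\lceil\nu^\delta\rceil$ and $\varepsilon=h^{-7}$. Apply (R1) or (R2), and then Lemmas 5, 3 and 2, with $t\le h$ chosen below.

A satisfiable input gives $MMC^*\le\frac32U$, and an unsatisfiable input gives $MMC^*\ge th^2U$. The algorithm therefore decides satisfiability whenever $\frac32\beta<th^2$. Note that $m$, $n$ and $\log a_m$ are all at least $2^h$.

*Parts (a) and (b).* Use (R1), and let $t$ be the largest power of two not exceeding $\log\nu$. Then
$$\log m=O(h\log\nu),\qquad\log|I|=O(h^{7c+1}\log\nu).$$
By Lemma 2, $\log\log a_m\le\log m+O(\log\log|I|)=O(h\log\nu)$. Hence both $\rho(m)$ and $\rho(\log a_m)$ are
$$O\!\left(\frac{h^2\log^2\nu}{\log h}\right)=O(th^2/\delta).$$

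*Part (c).* Use (R2), and let $t$ be the largest power of two not exceeding $\log^2\nu$. Then $\log n\le\log|I|=O(h\log^2\nu)$, and so
$$\left(\frac{\log n}{\log\log n}\right)^2=O\!\left(\frac{h^2\log^4\nu}{\log^2h}\right)=O(th^2/\delta^2).$$

In each part, $\beta=o(th^2)$ as $\nu\to\infty$ with $\delta$ fixed, so all sufficiently long inputs are decided correctly. The reduction and the algorithm together take time $2^{\nu^{O(\delta)}}$, with an implied constant independent of $\delta$. Since $\delta$ can be arbitrarily small, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

A formula is also a min–max path instance in a series-parallel graph, with AND read as series composition and OR as parallel composition. The proof of part (c) therefore improves the bound of Carlson et al. (2026, Theorem 1.4) for that problem from order $\log^2n/(\log\log n)^4$ to order $\log^2n/(\log\log n)^2$.

## 4. Matching upper bounds

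### 4.1. Perfect matchings with $K$ budgets

Consider a bipartite graph with $n$ vertices on each side and a rational vector $w(e)\in[0,1]^K$ on each edge, where $K\ge16$. For a set or a walk $P$, let $w(P)$ be the sum of its vectors, counted with multiplicity. Suppose that some perfect matching $X^*$ has $\|w(X^*)\|_\infty\le1$. We seek a perfect matching $X$ with $\|w(X)\|_\infty=O(\rho(K))$.

We first round all entries down to multiples of $1/n$. This changes each coordinate of a matching by at most 1. We then start from an almost perfect matching and complete it by augmenting paths.

The paths are found by the recursive greedy method of Chekuri and Pál (2005), guided by exponential weights as in Aspnes et al. (1997). Chekuri et al. (2026) apply recursive greedy to submodular perfect matchings, and Makarychev, Ovsiankin, and Tani (2024) save a similar $\log\log$ factor for paths with vector costs. Here the recursion splits a path by its total cost instead of its number of arcs, which makes the depth independent of $n$.

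Put
$$b=\lceil\log K\rceil,\qquad h=\left\lceil\frac{\log K}{\log b}\right\rceil,\qquad\xi=\Big(1+\frac1{2n(h+1)}\Big)^n .$$
Then $b^h\ge K$, $bh=O(\rho(K))$ and $1+\frac1{2(h+1)}\le\xi\le1+\frac1{h+1}$. For a positive vector $\lambda$ and a walk $P$, define
$$\lambda[P]_k=\lambda_k\,\xi^{w_k(P)},\qquad\Delta(\lambda,P)=\|\lambda[P]\|_1-\|\lambda\|_1 .$$
The following procedure works in a directed graph on $2n$ vertices whose arcs carry such rounded vectors. Empty paths are allowed.

**Walk**$(\ell,u,v,\lambda)$

1. If $\ell=0$, there are up to two candidates: the arc $(u,v)$, and a $u$–$v$ path that minimizes $\lambda\cdot w(P)$ subject to $\|w(P)\|_1\le1$.
2. If $\ell>0$, do the following for every vertex sequence $u=v_0,v_1,\dots,v_{2b}=v$.
   - (a) Set $\lambda^0=\lambda$.
   - (b) For $j=1,\dots,2b$, let $P_j=\textbf{Walk}(\ell-1,v_{j-1},v_j,\lambda^{j-1})$ and $\lambda^j=\lambda^{j-1}[P_j]$.
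   - (c) If no call fails, the concatenation $P_1\cdots P_{2b}$ is a candidate.
3. Return a candidate $P$ with the smallest $\Delta(\lambda,P)$. Fail if there is none.

Step 1 is a shortest path computation on pairs consisting of a vertex and a value in $\{0,1/n,\dots,1\}$.

**Lemma 6.** *Let $0\le\ell\le h$, and let $P^*$ be a $u$–$v$ path with $\|w(P^*)\|_\infty\le1$. Suppose that $P^*$ is a single arc or that $\|w(P^*)\|_1\le b^\ell$. Then $\mathbf{Walk}(\ell,u,v,\lambda)$ returns a walk $P$ with*
$$(h+1-\ell)\,\Delta(\lambda,P)\le\lambda\cdot w(P^*).$$

**Proof.** We use induction on $\ell$. For $\ell=0$, some candidate $P$ has $\|w(P)\|_\infty\le1$ and $\lambda\cdot w(P)\le\lambda\cdot w(P^*)$. By convexity, $\xi^z-1\le z/(h+1)$ for $0\le z\le1$, and the claim follows.

Let $\ell>0$. We split $P^*$ into $2b$ pieces $P^*_j$, each of which is a single arc or has $\|w(P_j^*)\|_1\le b^{\ell-1}$. For a single arc, this only requires adding empty pieces. Otherwise, repeatedly remove the longest prefix of total cost at most $b^{\ell-1}$, and then the next arc if there is one. A round that removes both takes away more than $b^{\ell-1}$, so there are at most $b-1$ such rounds. We obtain at most $2b-1$ pieces and add empty ones.

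Let $P$ be the candidate obtained from the endpoints of these pieces. Since $\lambda^{j-1}\le\lambda[P]$ in every coordinate, the induction hypothesis gives
$$(h+2-\ell)\,\Delta(\lambda,P)\le\sum_j\lambda^{j-1}\cdot w(P_j^*)\le\lambda[P]\cdot w(P^*)\le\lambda\cdot w(P^*)+\Delta(\lambda,P).$$
The last step uses $\|w(P^*)\|_\infty\le1$. Subtracting $\Delta(\lambda,P)$ proves the bound for this candidate, and hence for the one returned. □

**Match**

1. Find a matching $X$ with $\|w(X)\|_\infty\le2$ that misses at most $4K$ vertices on each side (see the Appendix). Set $\lambda=(1,\dots,1)$.
2. While $X$ is not perfect:
   - (a) Direct the edges outside $X$ from left to right, keeping their vectors. Direct the edges of $X$ from right to left, with zero vectors.
   - (b) Call **Walk**$(h,u,v,\lambda)$ for all unmatched $u$ on the left and $v$ on the right. Let $P$ be a returned walk with the smallest $\Delta(\lambda,P)$.
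   - (c) Set $\lambda:=\lambda[P]$. Delete cycles from $P$, and augment $X$ along the remaining path.

The procedure reports failure if a required matching or walk is not found.

**Lemma 7.** *If $X^*$ exists, then **Match** returns a perfect matching whose original cost in each coordinate is at most*
$$\kappa=3+2(h+1)\log(5K^2)=O(\rho(K)).$$
*Its running time is $(2n)^{O(\rho(K))}$ times a polynomial in the input length.*

**Proof.** Suppose that $X$ misses $D$ vertices on each side. The symmetric difference of $X$ and $X^*$ contains $D$ disjoint augmenting paths, whose forward arcs all belong to $X^*$. One of them, $P^*$, has $\lambda\cdot w(P^*)\le\|\lambda\|_1/D$. It also has $\|w(P^*)\|_\infty\le1$ and $\|w(P^*)\|_1\le K\le b^h$.

By Lemma 6, this iteration multiplies $\|\lambda\|_1$ by at most $1+1/D$. At the end,
$$\|\lambda\|_1\le K\prod_{D=1}^{4K}\Big(1+\frac1D\Big)=K(4K+1)\le5K^2 .$$
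The chosen walks thus have total cost at most $\log(5K^2)/\log\xi\le2(h+1)\log(5K^2)$ in each coordinate. Every edge of the final matching belongs to the initial matching or is a forward arc of a chosen walk. Adding 2 for the initial matching and 1 for the rounding gives $\kappa$.

The recursion makes $(2n)^{O(bh)}$ calls. Each walk has at most $2n(2b)^h=nK^{O(1)}$ arcs. All weights are therefore powers of the rational number $\xi^{1/n}$ with polynomially bounded integer exponents, so each arithmetic operation takes polynomial time. □

### 4.2. Application to scheduling

Add fewer than $m$ dummy jobs, with zero processing times and costs, so that $m$ divides $n$. Number the jobs so that $p_1\ge\dots\ge p_n$. Slot $(i,r)$ is the $r$th position from the end on machine $i$, and we call $r$ its *rank*. Join job $j$ to slot $(i,r)$ when
$$p_{rm}\le p_j\le p_{(r-1)m+1}.$$
By Lemma 1, the SPT schedules, with dummy jobs in their vacant slots, are those in which every job of rank $r$ is at least as long as every job of rank $r+1$. These are exactly the perfect matchings of this graph.

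We divide the machines into groups. For arbitrary costs, each machine is a group. For product costs, a group consists of the machines with the same value of $\lfloor\log a_i\rfloor$. Let $K$ be the larger of 16 and the number of groups. The following heuristic handles a target value $T>0$.

**Heuristic RG**$(T)$

1. Delete the edges with $c_{ij}>T$. Give each remaining edge the entry $c_{ij}/(|g|T)$ in the coordinate of the group $g$ containing machine $i$, and zeros elsewhere.
2. Call **Match**.
3. For product costs, redistribute the jobs of each group one rank at a time, starting with empty machines. In each rank, pair the jobs in decreasing order of $c_j$ with the machines in increasing order of their current sums of $c_j$.

Step 3 is the balancing rule of heuristic H1 in Lee et al. (2014).

**Theorem 2.** *LEX$(\sum C_j,MMC)$ has a deterministic $(1,O(\rho(\mu)))$-approximation with running time $|I|^{O(\rho(\mu))}$. Here $\mu=m$ for arbitrary non-negative costs, and $\mu=\min\{m,\log a_m\}$ for product costs.*

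**Proof.** There are at most $\mu+1$ groups, so $\rho(K)=O(\rho(\mu))$. Let $T\ge MMC^*$. An optimal schedule provides the matching $X^*$. By Lemma 7, Step 2 yields an SPT schedule in which each group $g$ has total cost at most $\kappa|g|T$. For arbitrary costs, this already means $MMC\le\kappa T$.

For product costs, let $a$ be the smallest coefficient in group $g$. Every job in the group has $c_j\le T/a$, and the average sum of $c_j$ per machine is at most $\kappa T/a$.

Step 3 preserves all ranks, so the result is still an SPT schedule. In each rank, of two machines with different sums, the one with the larger sum receives the job with the smaller or equal $c_j$. By induction, two sums never differ by more than $T/a$. Since all coefficients in the group are below $2a$, we obtain $MMC\le2(\kappa+1)T$.

It remains to find $T$. We test whether $MMC^*=0$ by looking for a perfect matching of zero-cost edges. If there is none, call $T$ *accepted* when RG$(T)$ returns a schedule with $MMC\le2(\kappa+1)T$, and regard $0$ as rejected. Every $T\ge MMC^*$ is accepted. Binary search in $[0,\sum_{i,j}c_{ij}]$ finds an accepted integer $T$ for which $T-1$ is rejected. This $T$ is at most $MMC^*$. □

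## 5. Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have determined up to constant factors the best ratio that deterministic quasi-polynomial algorithms can attain for LEX$(\sum C_j,MMC)$ with product costs. The answer is $\rho(m)$ in terms of the number of machines and $\rho(\log a_m)$ in terms of the largest rate. Table 1 places these results beside the earlier ones.

**Table 1.** Ratios $\beta$ of $(1,\beta)$-approximations. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

| $c_{ij}$ | Earlier results for this model (polynomial time) | This paper (quasi-polynomial time) |
|---|---|---|
| $c_j$ or $a_i+c_j$ | $2-1/m$ (Lee et al., 2014); $1+\varepsilon$ (Li, 2026a) | – |
| $a_i\times c_j$ | Heuristic H3 has ratio $\Omega(a_m)$ (Lee et al., 2014) | $\Theta(\rho(m))$ and $\Theta(\rho(\log a_m))$ |
| arbitrary | $m$, by minimizing the total cost (Leung et al., 2012) | $\Theta(\rho(m))$ |

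Table 1 of Lee et al. (2014) lists a $(1,2)$ guarantee for LEX$(\sum C_j,MMC)$ from the method of Shmoys and Tardos (1993). By Theorem 1, that entry cannot extend to general product costs unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

Our lower bounds apply to polynomial time, but our algorithm does not run in polynomial time. We have not determined whether $O(\rho(m))$ can be achieved that quickly. Also, the hard instances use rates that are exponential in $m$. Theorem 2 shows that large rates are necessary for a bound of this strength against quasi-polynomial algorithms. It would be interesting to know whether polynomially bounded rates permit a constant ratio in polynomial time.

## Appendix A. Procedure for the initial matching

We use the sparsity of vertex solutions, a standard tool for problems with several budgets (see Grandoni et al., 2014). Compute a vertex $x$ of the polytope of fractional perfect matchings that satisfy $\sum_ex_ew_k(e)\le1$ for $k=1,\dots,K$. This polytope contains $X^*$.

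Let $E'$ be the set of edges with $0<x_e<1$, and let $V'$ be the set of their endpoints. Then $|E'|\le|V'|+K$. Otherwise a nonzero perturbation on $E'$ would preserve all degree sums and all $K$ costs, and $x$ would not be a vertex.

Every vertex of the graph $(V',E')$ has degree at least 2, and $\sum_v(\deg v-2)\le2K$. Thus at most $2K$ vertices have degree 3 or more, and their degrees sum to at most $6K$. Delete these vertices. What remains consists of even cycles and of paths, possibly single vertices. Each path was joined to the deleted vertices by exactly two edges, so there are at most $3K$ paths.

On each remaining cycle or path, the values of consecutive edges sum to 1. One of its two alternating edge sets, possibly empty, therefore contains only edges with $x_e\ge1/2$. Choose this set. It covers the whole cycle, or the whole path except for at most its two ends.

Together with the edges having $x_e=1$, the chosen edges form a matching $X$ with $w(X)\le2\sum_ex_ew(e)$, so $\|w(X)\|_\infty\le2$. It misses at most $2K+6K$ vertices in total, that is, at most $4K$ on each side.
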